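\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{gallery}[theorem]{Gallery of Notations}

\newcommand{\e}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\R}{\mathbb R}
\newcommand{\pt}{\partial}
\newcommand{\sM}{\sqrt M}
\newcommand{\an}{\mathsf a}
\newcommand{\mA}{\mathcal A}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\mP}{\mathcal P}
\newcommand{\mT}{\mathcal T}
\newcommand{\mass}{\mathfrak m}
\newcommand{\la}{\langle}
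\newcommand{\ra}{\rangle}
\newcommand{\per}{\mathrm{per}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\re}{Re}

\title[A speed limit for boundary control of VFP equations]
{A Speed Limit for Boundary Control of Vlasov--Fokker--Planck Equations and Its Removal by a Weak Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35Q84, 93D15; Secondary: 34L15}
\keywords{Feedback stabilization, Vlasov--Fokker--Planck equations, optimal decay rate, diffusion limit}

\begin{document}

\begin{abstract}
We study how fast a $2\times2$ boundary feedback matrix can stabilize the linear Vlasov--Fokker--Planck equation on the unit interval, uniformly for small Knudsen numbers. Without electric field the best rate is $4\pi^2$, the rate of periodic conditions. This holds among all matrices that conserve mass, and among all families of matrices converging to a limit without real eigenvalue larger than one. An arbitrarily weak field removes the bound. For every $\Gamma\ge40$ and $0<\delta\le1$ we construct a smooth static field of size at most $\delta$ and a mass-conserving matrix which give decay like $C_0e^{-\Gamma t}$ for all Knudsen numbers below $e^{-C\sqrt\Gamma}$, with $C_0=\delta^{-1}e^{C\sqrt\Gamma}$. Conversely, every mass-conserving feedback with this uniform rate and a field of this size has $C_0\ge c\,\delta^{-1}e^{c\sqrt\Gamma}$.
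\end{abstract}

\maketitle

\section{Introduction.}

Our subject is the decay rate that boundary feedback can impose on a kinetic equation with a stiff collision term. The model is that of Herty, Jin and Zhu \cite{HJZ}: the linear Vlasov--Fokker--Planck (VFP) equation on $[0,1]$ with Knudsen number $\e$ and a given electric field $E$, in which a $2\times2$ matrix $K$ turns the two outgoing distributions into the two incoming ones. For weak fields and convex combinations of reflection and periodic transmission, the theorems of \cite{HJZ} give exponential decay at a rate smaller than $3/128$. Only periodic conditions survive the limit $\e\to0$ in that analysis, and the authors ask whether other functionals lead to further stabilization results. We determine how far the rate can be raised, whatever the method.

Boundary feedback by constant matrices is the standard setting for hyperbolic balance laws \cite{BC}. For kinetic equations with physical walls, exponential decay uniform in $\e$ is known for Maxwell conditions \cite{BCMT} and for partially absorbing ones \cite{Zhu}. The sharp order of the rate under specular reflection is studied in \cite{DFZ}, and the norm of the periodic semigroup without field was computed in \cite{GM}. In these works the wall is given and is not optimized. Arbitrarily large rates for parabolic equations are usually obtained from a feedback that measures the state in the interior, as in backstepping \cite{SK,CN,GHMXZ}, or from a large drift \cite{CKRZ,FLLX}. Neither is available in the setting of \cite{HJZ}, where the feedback consists of four numbers and the field is small.

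We prove that for $E=0$ the four numbers cannot improve on the periodic rate $4\pi^2$. The bound covers every matrix that conserves mass. For estimates uniform in $\e$, it also covers every convergent family $K(\e)$ whose limit has no eigenvalue in $(1,\infty)$. One would expect a weak field to change this bound only slightly. Our main example shows the opposite: \emph{every} rate $\Gamma$ is attained, for all sufficiently small $\e$, with a suitable static field of arbitrarily small size $\delta$ and a matrix
\begin{equation}\label{Kk}
K_k=\begin{bmatrix}k&1+k\\1-k&-k\end{bmatrix},
\end{equation}
both independent of $\e$. These matrices satisfy the two algebraic conditions of \cite[Assumptions 3.1 and 3.2]{HJZ}, which express absence of a boundary layer and conservation of mass. The price is a transient amplification by $\delta^{-1}e^{C\sqrt\Gamma}$. For $\Gamma\ge40$ we prove a lower bound of the same form for all mass-conserving matrices.

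Several ingredients have a history. Makin \cite{Ma1,Ma2} studied which characteristic determinants of non-self-adjoint two-point problems can be produced by a potential. This is the closest antecedent we know of the macroscopic part of our example, and it concerns spectra of ordinary differential operators. Our field is built from the Bessel kernel that shifts the spectrum of the heat equation, familiar from backstepping \cite{SK}, where a cost $e^{C\sqrt\Gamma}$ also appears \cite{CN}. The trace lemma below is a version of the one of Baouendi and Grisvard \cite{BG}. The variable $x+\e v$ is classical in the Smoluchowski--Kramers approximation, and the Gauss--Lucas theorem is a standard tool for bounding the best stability abscissa in a family of polynomials.

Section \ref{sec2} describes the problem and states the results. After an outline in Section \ref{outline}, the restrictions on the rate are proved in Sections \ref{secmass}--\ref{secspec}. The field is constructed in Section \ref{secfield}, and the decay estimate is proved in Section \ref{secest}.

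\begin{gallery}
Let $\Omega=(0,1)\times\R$. We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and scalar product of the complex space $L^2$, on $\Omega$ or on an interval. Further, $\|u\|_V^2=\|u\|^2+\|\pt_xu\|^2$, and $\|E\|_{C^\ell}$ is the largest supremum norm of the derivatives of order $0,\dots,\ell$. We set
\[
M(v)=\frac{e^{-v^2/2}}{\sqrt{2\pi}},\qquad \an=\pt_v+\frac v2,\qquad \an^*=-\pt_v+\frac v2,
\]
so that $v=\an+\an^*$ and $\an\sM=0$. The space $H_\omega=\{\varphi\in H^1(\R):v\varphi\in L^2\}$ carries the graph norm of $\an$. The space $\mH=L^2(0,1;H_\omega)$ has the norm $\|u\|_\omega^2=\|u\|^2+\|\an u\|^2$, and its dual $\mH'$ has the norm $\|\cdot\|_{\omega'}$. The energy space and the boundary norm are
\[
Y=\{u\in\mH:\ v\pt_xu\in\mH'\},\qquad |\varphi|_b^2=\int|v|\,|\varphi(v)|^2dv .
\]
The density, flux, second moment and mass of $u$ are
\[
\s_u=\int u\sM\,dv,\quad j_u=\frac1\e\int vu\sM\,dv,\quad \rho_u=\int v^2u\sM\,dv,\quad \mass(u)=\int_0^1\s_u\,dx .
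\]
The Gaussian Poincar\'e inequality and the identities $v\sM=\an^*\sM$ and $(v^2-1)\sM=\an^*(v\sM)$ give
\begin{equation}\label{poinc}
\|u-\s_u\sM\|\le\|\an u\|,\qquad \e\|j_u\|\le\|\an u\|,\qquad \|\rho_u-\s_u\|\le\|\an u\| .
\end{equation}
Finally, $\mP u(x,v)=u(1-x,-v)$ and $P_\pm=\frac12(1\pm\mP)$.
\end{gallery}

\section{The controlled VFP equation and the main results.}\label{sec2}

\subsection{Setting of the problem.}
Throughout, $0<\e\le1$, and a field is a real function $E\in C^\infty([0,1])$ independent of time. The VFP equation is
\[
\e\pt_tf+v\pt_xf-E\pt_vf=\frac1\e\pt_v\Big(M\pt_v\frac fM\Big),\qquad (x,v)\in\Omega .
\]
In terms of $h=f/\sM$ it reads
\begin{equation}\label{micro}
\pt_th=A_Eh,\qquad A_E=A_0-\frac1\e E\an^*,\qquad A_0=-\frac1\e v\pt_x-\frac1{\e^2}\an^*\an .
\end{equation}
The feedback law of \cite{HJZ} is
\begin{equation}\label{bc}
\begin{bmatrix}h(0,v)\\h(1,-v)\end{bmatrix}
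=K\begin{bmatrix}h(0,-v)\\h(1,v)\end{bmatrix}\quad(v>0),\qquad
K=\begin{bmatrix}k_{00}&k_{10}\\k_{01}&k_{11}\end{bmatrix}\in\R^{2\times2}.
\end{equation}
Elements of $Y$ have traces, by Lemma \ref{trace} below. We denote by $A$ the operator $A_E$ on
\[
D(A)=\{u\in Y:\ A_Eu\in L^2(\Omega),\ u\text{ satisfies \eqref{bc}}\}.
\]
For $u\in Y$ the functions $j_u,\rho_u$ belong to $H^1(0,1)$, and
\begin{equation}\label{mom}
\int A_Eu\,\sM\,dv=-j_u',\qquad \e\int A_Eu\;v\sM\,dv=-\rho_u'-j_u-E\s_u .
\end{equation}
We call $K$ \emph{conservative} if $k_{00}+k_{01}=k_{10}+k_{11}=1$. In that case $j_u(0)=j_u(1)$ on $D(A)$, so the mass is conserved and only data of zero mass can decay.

\begin{definition}\label{def}
Let $\Gamma>0$. For fixed $\e$, the pair $(E,K)$ has \emph{rate $\Gamma$ with overshoot $C_0$} if $A$ generates a strongly continuous semigroup on $L^2(\Omega)$ and
\begin{equation}\label{decay}
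\|e^{tA}h_0\|\le C_0e^{-\Gamma t}\|h_0\|,\qquad t\ge0 .
\end{equation}
This is required for all $h_0$ of zero mass if $K$ is conservative, and for all $h_0$ otherwise. A field and a family $K(\e)$ have \emph{uniform rate $\Gamma$ with overshoot $C_0$} if this holds, with the same $\Gamma$ and $C_0$, for all sufficiently small $\e$.
\end{definition}

\subsection{Theoretical results.}
The first theorem puts no restriction on the sign or size of the entries of $K$.

\begin{theorem}\label{thm1}
Fix $\e$. Let $K$ be conservative, and let $(E,K)$ have rate $\Gamma$ with overshoot $C_0$. Then
\begin{equation}\label{lim1}
\Gamma\le4\pi^2+2\pi C_0\|E\|_{L^\infty}.
\end{equation}
If in addition $\|E\|_{L^\infty}\le1$ and $40\le\Gamma\le\e^{-4}$, then, with an absolute constant $c>0$,
\begin{equation}\label{lim2}
C_0\|E\|_{L^\infty}\ge c\,e^{c\sqrt\Gamma}.
\end{equation}
\end{theorem}

For matrices that do not conserve mass we use the following assumption. It holds whenever the limit $K^0$ exists and has spectral radius at most one. In particular it follows from \cite[Assumption 3.1]{HJZ}, which says that $K^0$ has the eigenvalues $\pm1$.

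\begin{condition}\label{ass}
The limit $K^0=\lim_{\e\to0}K(\e)$ exists and has no eigenvalue in the real interval $(1,\infty)$.
\end{condition}

\begin{theorem}\label{thm2}
Let $K(\e)$ satisfy Assumption \ref{ass}, and let $(E,K(\e))$ have uniform rate $\Gamma$ with overshoot $C_0$.
\begin{enumerate}
\item[(i)] If $\|E\|_{C^1}\le1$ and $K(\e)$ fails to be conservative along a sequence $\e\to0$, then $\Gamma\le37+2C_0\|E\|_{C^1}$.
\item[(ii)] For a field of any size, and whether or not mass is conserved, $\Gamma$ is bounded by a finite number depending only on $E$.
\end{enumerate}
\end{theorem}

The next theorem shows that the number in (ii) is unbounded in every neighborhood of $E=0$.

\begin{theorem}\label{thm3}
For every integer $\ell\ge3$ there is a constant $C$ with the following property. Let $\Gamma\ge1$ and $0<\delta\le1$. Then there are a field $E\in C_c^\infty(0,1)$ with $\|E\|_{C^\ell}\le\delta$ and a number $1\le k\le\delta^{-1}e^{C\sqrt\Gamma}$ such that, for every $0<\e\le e^{-C\sqrt\Gamma}$, the pair $(E,K_k)$ has rate $\Gamma$ with overshoot
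\[
C_0=\delta^{-1}e^{C\sqrt\Gamma}.
\]
If $h_0$ has zero mass, satisfies \eqref{bc}, and $\|h_0\|_V<\infty$, then also $\|e^{tA}h_0\|_V\le C_0e^{-\Gamma t}\|h_0\|_V$.
\end{theorem}

Combining Theorems \ref{thm1} and \ref{thm3} gives the cost of a prescribed rate.

\begin{corollary}
Fix $\ell\ge3$. Let $\mathcal C(\Gamma,\delta)$ be the infimum of the overshoots of all fields with $\|E\|_{C^\ell}\le\delta$ and conservative families $K(\e)$ having uniform rate $\Gamma$. Then
\[
c\,\delta^{-1}e^{c\sqrt\Gamma}\le\mathcal C(\Gamma,\delta)\le\delta^{-1}e^{C\sqrt\Gamma},\qquad \Gamma\ge40,\quad 0<\delta\le1 .
\]
\end{corollary}

We add four comments.
\begin{itemize}
\item The value $4\pi^2$ is attained. For $E=0$ and periodic conditions, that is $k=0$ in \eqref{Kk}, the norm of $e^{tA}$ on data of zero mass is, by \cite{GM} and a change of scale,
\[
\max\Big\{e^{-t/\e^2},\ \exp\Big(-4\pi^2\Big(t-2\e^2\tanh\frac t{2\e^2}\Big)\Big)\Big\}.
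\]
For $\e\le1/(2\pi)$ this is at most $e^{8\pi^2\e^2}e^{-4\pi^2t}$.
\item Since $37<4\pi^2$, periodic conditions are therefore optimal for $E=0$ among all families satisfying Assumption \ref{ass}. This remains true if \eqref{decay} is always required only for data of zero mass, as in \cite{HJZ}; see Remark \ref{zeromass}.
\item For small $\delta$ the field of Theorem \ref{thm3} meets all the requirements of \cite[Assumption 2.2]{HJZ}, and $\|\cdot\|_V$ is the norm used there. By Theorem \ref{thm2}(ii), the field has to depend on $\Gamma$.
\item We make no claim about non-conservative families violating Assumption \ref{ass}. We also do not claim that the number $37$ or the range of $\e$ in Theorem \ref{thm3} is optimal.
\end{itemize}

\section{Proof of the main results.}

\subsection{Outline of the proof and boundary traces.}\label{outline}
The reflection $\mP$ commutes with $A_0$. If $E=0$ and $K$ is conservative, the even part $P_+h$ solves the periodic problem whatever $K$ is, and this is the reason for Theorem \ref{thm1}. For Theorem \ref{thm2} we show that the boundary layer carries no $L^2$ norm in the limit. The limit is then a two-point problem for a diffusion equation, and its characteristic function lies in a space of dimension at most five.

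In Theorem \ref{thm3}, the matrix $K_k$ feeds the boundary value of the even part into the odd part with a large gain $k$. A field with $E(1-x)=E(x)$ transfers the odd part back to the even part. If the field has size $1/k$, the strength of this loop does not depend on $k$. The odd part of the solution then acts as a dynamic controller for the even part, and the profile of the field is its gain kernel.

We first record the trace theory. A \emph{multiplier} is an operator $\mT$ in the variable $v$, bounded on $H_\omega$ and on $L^2(|v|dv)$, for which the form $\int v\,\varphi\,\overline{\mT\psi}\,dv$ is Hermitian. We write $Q_\mT(\varphi)=\int v\,\varphi\,\overline{\mT\varphi}\,dv$. The identity is a multiplier.

\begin{lemma}\label{trace}
The space $Y$ embeds continuously in $C([0,1];L^2(|v|dv))$. For $u\in Y$ and every multiplier $\mT$,
\begin{equation}\label{green}
2\re\la v\pt_xu,\mT u\ra=Q_\mT(u(1))-Q_\mT(u(0)).
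\end{equation}
If $u$ vanishes near $x=1$, then $|u(0)|_b^2\le C\|u\|_\omega\|v\pt_xu\|_{\omega'}$.
\end{lemma}

\begin{proof}
The space $C^\infty([0,1];H_\omega)$ is dense in $Y$, by dilation about $x=\frac12$ and mollification in $x$. For its elements \eqref{green} holds on every subinterval. Let
\[
\mT_0\varphi(v)=\operatorname{sgn}(v)\Big(\frac52\varphi(v)-2\varphi(2v)-\frac12\varphi\Big(\frac v2\Big)\Big).
\]
The bracket vanishes at $v=0$, so $\mT_0$ is bounded on $H_\omega$. The map $\varphi\mapsto2\varphi(2\,\cdot)$ is unitary on $L^2(|v|dv)$, with inverse $\varphi\mapsto\frac12\varphi(\cdot/2)$. Hence $\mT_0$ is a multiplier, and $\frac12|\varphi|_b^2\le Q_{\mT_0}(\varphi)\le\frac92|\varphi|_b^2$. Applying \eqref{green} between $x$ and $x'$ and averaging over $x'$ bounds $\sup_x|u(x)|_b$ by the norm of $Y$. All assertions now follow by density, the last one from \eqref{green} with $\mT=\mT_0$.
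\end{proof}

\subsection{Constraints from the conservation of mass.}\label{secmass}
For a function $\Psi$ on $\R$ put $\Psi^\e(x,v)=\Psi(x+\e v)\sqrt{M(v)}$.

\begin{lemma}\label{dual}
Let $K$ be conservative, and let $\Psi$ be real, smooth, even and $1$-periodic. Then
\[
\la Au,\Psi^\e\ra=\la u,(\Psi'')^\e-E(\Psi')^\e\ra,\qquad u\in D(A).
\]
\end{lemma}

\begin{proof}
The formal adjoint of $A_E$ maps $\psi\sM$ to
\[
\big(\e^{-1}v\pt_x\psi+\e^{-2}(\pt_v^2\psi-v\pt_v\psi)-\e^{-1}E\pt_v\psi\big)\sM .
\]
For $\psi=\Psi(x+\e v)$ the two terms containing $v\Psi'$ cancel, which leaves the stated expression. At both ends $\psi$ equals the even function $\Psi(\e v)$. The boundary term is therefore
\[
\frac1\e\int_0^\infty v\big[u(0,v)+u(1,-v)-u(0,-v)-u(1,v)\big]\Psi(\e v)\sM\,dv .
\]
It vanishes because the columns of $K$ add up to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\delta=\|E\|_{L^\infty}$, $h(t)=e^{tA}h_0$ and $m_n(t)=\la h(t),\cos(2\pi n\,\cdot)^\e\ra$. By Lemma \ref{dual} and the density of $D(A)$,
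\begin{equation}\label{mn}
m_n'+4\pi^2n^2m_n=2\pi n\,\la h,E\sin(2\pi n\,\cdot)^\e\ra .
\end{equation}
Take $h_0=\cos(2\pi\,\cdot)^\e$. It has zero mass, and $m_1(0)=\|h_0\|^2=\|\sin(2\pi\,\cdot)^\e\|^2=\frac12$. If $\Gamma>4\pi^2$, then $e^{4\pi^2t}m_1(t)\to0$, and integrating \eqref{mn} gives
\[
\frac12\le\pi\delta C_0\int_0^\infty e^{(4\pi^2-\Gamma)t}dt=\frac{\pi\delta C_0}{\Gamma-4\pi^2}.
\]
This is \eqref{lim1}. As $40>4\pi^2$, it also gives \eqref{lim2} on every bounded range of $\Gamma\ge40$. We may thus assume that $T=\Gamma^{-1/2}$ is small. Note that $\e^2\le T$.

Fix a real, smooth, even, $1$-periodic function $\varphi$ whose restriction to $[0,1]$ is supported in $[\frac38,\frac58]$ and has mean zero and norm one. From now on $h_0=\varphi\sM\in D(A)$, so $h$ is real and $\|h(t)\|\le C_0e^{-\Gamma t}$. We bound $\la h(T),\varphi^\e\ra$ from both sides.

\emph{Upper bound.} The right side of \eqref{mn} is at most $2\pi n\delta C_0e^{-\Gamma t}$ in modulus. Integrate \eqref{mn} over $(T,\infty)$ if $4\pi^2n^2\le\Gamma/2$, and over $(0,T)$ otherwise. In both cases $|m_n(T)|\le(1+2\pi n\delta C_0)e^{-\Gamma T/2}$. Summing the cosine series of $\varphi$, we get
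\begin{equation}\label{up}
|\la h(T),\varphi^\e\ra|\le C(1+\delta C_0)e^{-1/(2T)} .
\end{equation}

\emph{An interior estimate.} Let $I=[\frac14,\frac34]$, and let $\chi\in C_c^\infty(0,1)$ equal one on $[\frac18,\frac78]$. For $0\le t\le T$ we use the Gaussian weight known from uniqueness proofs for the heat equation,
\[
w=\chi e^{-\theta},\qquad \theta=\frac{\operatorname{dist}(x,I)^2}{16(2T-t)},\qquad \pt_t\theta=4(\pt_x\theta)^2 .
\]
By \eqref{green} for $wh$, and since $\int vh^2dv=2\int h\,\an h\,dv$,
\begin{align*}
\frac12\frac d{dt}\|wh\|^2&=\int_\Omega\Big(w\pt_tw\,h^2+\frac1\e(2\pt_xw-Ew)\,h\,w\an h-\frac1{\e^2}(w\an h)^2\Big)\\
&\le\int_\Omega\Big(w\pt_tw+2(\pt_xw)^2+\frac12w^2\Big)h^2
\le\frac12\|wh\|^2+4\|\chi'e^{-\theta}h\|^2 .
\end{align*}
On the support of $\chi'$ we have $\theta\ge c/T$. Hence
\begin{equation}\label{int}
\|h(t)\|_{L^2(I\times\R)}\le C(1+C_0e^{-c/T}),\qquad 0\le t\le T .
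\end{equation}

\emph{Lower bound.} Let $\Psi_t=e^{(T-t)\pt_x^2}\varphi$ and $m(t)=\la h(t),\Psi_t^\e\ra$. Then
\[
m(0)=\int_0^1\varphi\,e^{(T+\e^2/2)\pt_x^2}\varphi\,dx\ge1-CT,\qquad m'(t)=-\la h,E(\pt_x\Psi_t)^\e\ra ,
\]
where the second identity comes from Lemma \ref{dual}. By Jensen's inequality, $\int|\pt_x\Psi_t(x+\e v)|^2M\,dv$ is at most the average of $|\varphi'|^2$ against a Gaussian centered at $x$ with variance $2(T-t)+\e^2\le3T$. This average is bounded everywhere, and it is at most $Ce^{-c/T}$ for $x\in[0,1]\setminus I$. With \eqref{int} we obtain $|m'|\le C\delta(1+C_0e^{-c/T})$. Therefore
\[
\la h(T),\varphi^\e\ra=m(T)\ge1-CT-C\delta C_0e^{-c/T}.
\]
For small $T$, comparison with \eqref{up} gives $\delta C_0\ge ce^{c/T}$.
\end{proof}

\subsection{Boundary layer and limiting problem.}\label{seclayer}
For $U\in Y^2$ and $v>0$ write $U_\inn(v)=U(0,v)$ and $U_\out(v)=U(0,-v)$. For $U=(u,\mP u)^T$, condition \eqref{bc} reads $U_\inn=KU_\out$.

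\begin{lemma}\label{layer}
Suppose that $K^0$ has no eigenvalue in $(1,\infty)$. There is a constant $C$ such that, for all $K$ sufficiently near $K^0$, all $\e$, and all $U\in Y^2$ that vanish near $x=1$ and satisfy $\rho_U\equiv0$,
\[
\|U\|_\omega+\sqrt\e\,|U(0)|_b\le C\big(\|\e^2A_0U\|_{\omega'}+\sqrt\e\,|U_\inn-KU_\out|_b\big).
\]
\end{lemma}

\begin{proof}
Consider first a scalar function $u$ with $u_\inn=\kappa u_\out+d$, where $\kappa\in\mathbb C\setminus(1,\infty)$. Put $G=-\e^2A_0u=\e v\pt_xu+\an^*\an u$. By Lemma \ref{trace},
\begin{equation}\label{tr2}
\sqrt\e\,|u(0)|_b\le C(\|u\|_\omega+\|G\|_{\omega'}).
\end{equation}
For $\re\beta\ge0$ define
\[
\mT\varphi(v)=\begin{cases}\varphi(v)+\beta\varphi(-v),&v>0,\\(1+2\re\beta)\varphi(v)-\bar\beta\varphi(-v),&v<0.\end{cases}
\]
The two expressions agree at $v=0$. So $\mT$ is a multiplier, with
\[
Q_\mT(\varphi)=\int_0^\infty v\Big(|\varphi(v)|^2+2\re\big(\bar\beta\varphi(v)\overline{\varphi(-v)}\big)-(1+2\re\beta)|\varphi(-v)|^2\Big)dv .
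\]
The terms of $\la\an u,\an\mT u\ra$ that couple $v$ and $-v$ have the form $\bar\beta z-\beta\bar z$, which is purely imaginary. Hence $\re\la\an u,\an\mT u\ra\ge\|\an u\|^2$, and \eqref{green} gives
\[
\|\an u\|^2\le\re\la G,\mT u\ra+\frac\e2Q_\mT(u(0)).
\]
Choose $\beta$ such that
\[
|\kappa|^2-1+2\re\big(\bar\beta(\kappa-1)\big)\le0 .
\]
For real $\kappa\le1$ we may take $\beta=|\kappa|$, and for nonreal $\kappa$ a suitable purely imaginary $\beta$. Then $Q_\mT(u(0))\le C|d|_b|u(0)|_b$. Since $\rho_u=0$, \eqref{poinc} gives $\|u\|_\omega^2\le5\|\an u\|^2$. The scalar estimate now follows from \eqref{tr2} and Young's inequality.

For $K=K^0$, choose a basis of $\mathbb C^2$ in which $K^0$ is upper triangular. Apply the scalar estimate to the second component, and then to the first, whose datum $d$ contains the trace just estimated. For $K$ near $K^0$, the additional term $C\sqrt\e\,|K-K^0|\,|U(0)|_b$ is absorbed by the left side.
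\end{proof}

Let $\mA\s=(\s'+E\s)'$. Given a sequence $\e_n\to0$, let $A_n$ be the operator $A$ for $\e_n$, $E$ and $K(\e_n)$.

\begin{lemma}\label{compact}
Let Assumption \ref{ass} hold. Every sequence $u_n\in D(A_n)$ with $\|u_n\|+\|A_nu_n\|$ bounded has a subsequence converging in $L^2(\Omega)$ to a function $\s(x)\sM$. If along this subsequence $A_nu_n\to F(x)\sM$, then $\s\in H^2(0,1)$ and $\mA\s=F$.
\end{lemma}

\begin{proof}
We omit the index $n$. By \eqref{mom}, the functions $j_u'$ and $\rho_u'+j_u$ are bounded in $L^2$, and so is $\rho_u$. Testing $\rho_u'+j_u$ against a fixed function in $C_c^\infty(0,1)$ of integral one bounds an average of $j_u$. Thus $j_u$ and $\rho_u$ are bounded in $H^1$.

The function $w=u-\rho_u\sM$ is bounded in $L^2$, has $\rho_w=0$, and satisfies
\[
\e^2A_0w=\e^2Au+\e E\an^*u+\e\rho_u'\,v\sM=O(\e)\quad\text{in }\mH' .
\]
Let $U=\chi\,(w,\mP w)^T$, where $\chi(x)$ is smooth, equals one on $[0,\frac12]$ and vanishes near $1$. Then $\|\e^2A_0U\|_{\omega'}=O(\e)$, and
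\[
U_\inn-KU_\out=(K-1)\big(\rho_u(0),\rho_u(1)\big)^T\sM
\]
is bounded. Lemma \ref{layer} yields $\|w\|\le\|U\|=O(\sqrt\e)$. The first claim follows from the compactness of $\rho_u$ in $L^2$. The second follows by passing to the limit in \eqref{mom}.
\end{proof}

A \emph{realization} of $\mA$ is its restriction to the functions in $H^2(0,1)$ that satisfy two independent real linear conditions on $\s(0),\s'(0),\s(1),\s'(1)$.

\begin{lemma}\label{limit}
Let Assumption \ref{ass} hold, and let $(E,K(\e_n))$ have rate $\Gamma$ with overshoot $C_0$ for every $n$.
\begin{enumerate}
\item[(a)] If no $K(\e_n)$ is conservative, some realization of $\mA$ satisfies $\|(\lam-\mA)^{-1}\|\le C_0/(\re\lam+\Gamma)$ for $\re\lam>-\Gamma$.
\item[(b)] If every $K(\e_n)$ is conservative, some realization of $\mA$ has no spectrum in $\{\re\lam>-\Gamma\}\setminus\{0\}$, and its resolvent is bounded on $\re\lam\ge1$.
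\end{enumerate}
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(0,1)$ put $\varphi_1=-(\varphi'+E\varphi)$, $\varphi_2=-\frac12(\varphi_1'+E\varphi_1)$ and
\[
\varphi^{(n)}=\big(\varphi+\e_n\varphi_1v+\e_n^2\varphi_2(v^2-1)\big)\sM\in D(A_n).
\]
Substitution in \eqref{micro} shows that $A_n\varphi^{(n)}=(\mA\varphi)\sM+O(\e_n)$ in $L^2$.

Let $R_n(\lam)=(\lam-A_n)^{-1}$. In case (a), $\|R_n(\lam)\|\le C_0/(\re\lam+\Gamma)$ for $\re\lam>-\Gamma$. In case (b) this holds on the invariant subspace of zero mass. To extend it, fix $\varphi$ with integral one. For $\lam\ne0$ the kernel of $\lam-A_n$ lies in that subspace and is therefore trivial, and
\[
R_n(\lam)F=\frac{\mass(F)}\lam\varphi^{(n)}+R_n(\lam)\Big(F-\frac{\mass(F)}\lam(\lam-A_n)\varphi^{(n)}\Big),
\]
where the last argument has zero mass. Hence in case (b)
\[
\|R_n(\lam)\|\le C\big(1+|\lam|^{-1}\big)\big(1+C_0/(\re\lam+\Gamma)\big).
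\]

By Lemma \ref{compact} and a diagonal argument, along a subsequence
\[
R_n(1)(F\sM)\to(rF)\sM\qquad\text{for all }F\in L^2(0,1).
\]
Here $r$ is a real bounded operator on $L^2(0,1)$ with range $D\subset H^2$, and $(1-\mA)r=1$. The functions $\varphi^{(n)}$ show that $r(1-\mA)\varphi=\varphi$ for $\varphi\in C_c^\infty(0,1)$. The space $D=\{\s\in H^2:r(1-\mA)\s=\s\}$ is closed in $H^2$, so it contains $H_0^2$. It is also a complement of the two-dimensional kernel of $1-\mA$ in $H^2$. Thus $D$ is the domain of a realization, which has the compact resolvent $r$.

For $\s\in D$, the functions $u_n=R_n(1)((1-\mA)\s\,\sM)$ satisfy $u_n\to\s\sM$ and $(\lam-A_n)u_n\to(\lam-\mA)\s\,\sM$. Consequently $\|\s\|\le\sup_n\|R_n(\lam)\|\,\|(\lam-\mA)\s\|$, and both assertions follow.
\end{proof}

\subsection{Constraints on the limiting spectrum.}\label{secspec}
We recall some facts on two-point problems \cite{Na}. Consider the matrix that maps $(\s(0),\s'(0))$ to $(\s(1),\s'(1))$ for solutions of $\mA\s=\lam\s$. Its determinant does not depend on $\lam$. Let $\mF_E$ be the real span of its four entries and the constant function. The elements of $\mF_E$ are entire of order at most $\frac12$, and they are $O(1+|\lam|^{1/2})$ on the negative real axis. The spectrum of a realization is the zero set of its characteristic determinant $\Delta\in\mF_E$.

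If the resolvent exists and is bounded on a right half-plane, then $\Delta$ is not constant. Otherwise the resolvent would be entire of order at most $\frac12$, hence bounded by the Phragm\'en--Lindel\"of principle, hence constant, which is impossible. By Hadamard's theorem $\Delta$ then has zeros $\lam_n$, and $\Delta'/\Delta=\sum(\lam-\lam_n)^{-1}$. Taking real parts gives the Gauss--Lucas property:
\begin{equation}\label{GL}
\text{a left half-plane containing all zeros of $\Delta$ contains all zeros of $\Delta'$.}
\end{equation}

\begin{lemma}\label{heat}
A realization of $\pt_x^2$ whose resolvent exists and is bounded on a right half-plane has an eigenvalue with $\re\lam\ge-37$.
\end{lemma}

\begin{proof}
We use the variable $\mu=-\lam=z^2$, and primes denote derivatives in $\mu$. With real coefficients,
\[
\Delta=c_0+c_1\cos z+c_2\frac{\sin z}z+c_3z\sin z .
\]
Suppose that all zeros of $\Delta$ satisfy $\re\mu>37$. By \eqref{GL}, so do those of $\Delta'$.

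Let $\psi=(\sin z-z\cos z)/z^3$. The product formula for the Bessel function $J_{3/2}$ gives $\psi=\frac13\prod_{n\ge1}(1-\mu/\tau_n)$, where $\sqrt{\tau_n}$ are the positive roots of $\tan z=z$. The first two roots are $4.493\ldots$ and $7.725\ldots$, so
\[
\tau_1<20.25,\qquad 59<\tau_2<60 .
\]
From $\sin z/z=3\psi+2\mu\psi'$ we get
\[
F:=\frac{\sin z}{z\psi}=3+\sum_{n\ge1}\frac{2\mu}{\mu-\tau_n}.
\]
Differentiating $\Delta$ gives
\[
2\Delta'=\psi N,\qquad N=\gamma F-c_2-c_3\mu,\qquad \gamma=2c_3-c_1 .
\]
If $\gamma=0$, then $\Delta'(\tau_1)=0$, which is excluded. So $\gamma\ne0$, and $N$ has the same zeros as $\Delta'$. The residues of $N$ have one sign. Hence every gap $(\tau_n,\tau_{n+1})$ contains an odd number of zeros, counted with multiplicity.

Suppose that each gap contains exactly one zero $t_n$ and that there are no others. Then $N=N(0)\prod(1-\mu/t_n)/(1-\mu/\tau_n)$ is bounded for $\mu<0$. This is false, because $F\sim|\mu|^{1/2}$ as $\mu\to-\infty$. As there is no zero in $(-\infty,\tau_1]$, there must be a nonreal pair of zeros or a gap with at least three zeros. In either case we can select zeros $\mu_1,\mu_2,\mu_3$, repeated according to multiplicity, such that $\mu_1\in(\tau_1,\tau_2)$ and $\mu_2,\mu_3$ are conjugate or lie in a common gap.

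The second divided difference of $N$ at these points vanishes, that is,
\[
\sum_{n\ge1}\frac{\tau_n}{(\mu_1-\tau_n)(\mu_2-\tau_n)(\mu_3-\tau_n)}=0 .
\]
The first term is positive and all others are negative. Comparing the first two terms gives
\[
\prod_{i=1}^3\frac{|\mu_i-\tau_1|}{|\mu_i-\tau_2|}<\frac{\tau_1}{\tau_2}<0.35 .
\]
On the other hand $t-\tau_1\ge0.72\,|t-\tau_2|$ for real $t\ge37$, and therefore $|\mu-\tau_1|\ge0.72\,|\mu-\tau_2|$ for $\re\mu\ge37$. Since $0.72^3>0.37$, we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) Let $\delta=\|E\|_{C^1}$, and take the realization of Lemma \ref{limit}(a). Multiplication by $\exp(\frac12\int_0^xE)$ has condition number at most $e^{1/2}$. It transforms $\mA$ into $\pt_x^2+\frac12E'-\frac14E^2$, again with two real two-point conditions. The potential is bounded by $\frac34\delta$, and $\frac34e^{1/2}<2$. By a Neumann series, $\pt_x^2$ with these conditions has no spectrum in $\re\lam>-\Gamma+2\delta C_0$, and its resolvent is bounded on a right half-plane. Lemma \ref{heat} gives $\Gamma-2\delta C_0\le37$.

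(ii) Suppose that a fixed $E$ admits uniform rates $\Gamma_l\to\infty$. Lemma \ref{limit} provides nonconstant $\Delta_l\in\mF_E$ without zeros in $\{\re\lam>-\Gamma_l\}\setminus\{0\}$.

Assume first that $\Delta_l(0)=0$ for infinitely many $l$. After normalization in the finite-dimensional space $\mF_E$, a subsequence of these converges to some $\Phi\ne0$. By Hurwitz's theorem the zero set of $\Phi$ is $\{0\}$, so $\Phi=c\lam^n$ with $n\ge1$. In the other case, \eqref{GL} shows that $\Delta_l'$ has no zeros in $\re\lam>-\Gamma_l$ for large $l$. Normalizing the derivatives, we find $\Phi\in\mF_E$ whose derivative has no zeros and is therefore a nonzero constant. In both cases $\mF_E$ contains a nonconstant polynomial. This contradicts the growth bound on the negative axis.
\end{proof}

\begin{remark}\label{zeromass}
Let $E=0$ and let Assumption \ref{ass} hold. Suppose that the semigroups satisfy \eqref{decay} uniformly, but only for data of zero mass. Then still $\Gamma\le4\pi^2$. If not, take $\e_n\to0$ and set
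\[
u_n=\int_0^\infty e^{4\pi^2t}e^{tA_n}\big(\cos(2\pi x)\sM\big)\,dt .
\]
By Lemma \ref{compact}, a subsequence converges to $\s\sM$ with $-\s''-4\pi^2\s=\cos2\pi x$. Testing with $\cos2\pi x$ shows that $\s'(0)\ne\s'(1)$, and testing with $1$ then gives $\int\s\ne0$. So the masses $\mass(u_n)$ stay away from zero, and the matrices are not conservative. Since $\|e^{tA_n}u_n\|\le Ce^{-\Gamma t}$, subtracting a multiple of $u_n$ extends \eqref{decay} to all data, with a larger uniform constant. Lemmas \ref{limit}(a) and \ref{heat} give $\Gamma\le37$, a contradiction.
\end{remark}

\subsection{Choice of the electric field.}\label{secfield}
We turn to Theorem \ref{thm3} and fix $\ell\ge3$ and $\Gamma\ge1$. From now on $\Theta$ denotes a number of the form $e^{C\sqrt\Gamma}$, where $C$ depends only on $\ell$ and may change from line to line. We put $y=x-\frac12$ and
\[
s=\sqrt\lam\ \text{ with }\re s\ge0,\qquad S(y)=\frac{\sinh sy}s ,
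\]
with $S(y)=y$ if $s=0$. For $0\le y\le\frac12$ we have
\begin{equation}\label{S}
|S(y)|,\ |sS(y)|,\ |S'(y)|\le e^{y\re s}.
\end{equation}

\begin{lemma}\label{field}
There is a real even function $\mE\in C_c^\infty(-\frac12,\frac12)$ with $\|\mE\|_{C^\ell}\le\Theta$ such that
\[
\mathcal D(\lam):=S(\tfrac12)^2-\int_0^{1/2}\mE S^2\,dy\quad\text{satisfies}\quad
|\mathcal D(\lam)|\ge\frac{e^{\re s}}{24(\Gamma+1)(1+|\lam|)}
\]
for $\re\lam\ge-\Gamma$.
\end{lemma}

\begin{proof}
Let $\nu=\Gamma+1$ and $s_*=\sqrt{\lam+\nu}$. With the modified Bessel function $I_0$ we have the classical identity
\[
\frac{\sinh ts_*}{s_*}=\int_0^tI_0\big(\sqrt{\nu(t^2-r^2)}\big)\cosh(sr)\,dr .
\]
Indeed, by the beta integral, the coefficient of $\nu^n\lam^l$ on each side is $\binom{n+l}n t^{2n+2l+1}/(2n+2l+1)!$. Integrating over $0<t<1$ gives
\[
\frac{2\sinh^2(s_*/2)}{s_*^2}=\int_0^1W(r)\cosh(sr)\,dr,\qquad W(r)=\int_r^1I_0\big(\sqrt{\nu(t^2-r^2)}\big)dt .
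\]
Here $W(1)=0$ and $W'(1)=-1$. Moreover $\cosh(sr)$ is the second derivative of $2S(r/2)^2$, which vanishes to second order at $r=0$. Two integrations by parts yield
\[
\mathcal D_*(\lam):=\frac{\sinh^2(s_*/2)}{s_*^2}=S(\tfrac12)^2-\int_0^{1/2}\mE_*S^2\,dy,\qquad \mE_*(y)=-2W''(2y).
\]
The function $W$ is entire and bounded by $\Theta$ for $|r|\le2$. By Cauchy's estimates, $\|\mE_*\|_{C^\ell([0,1/2])}\le\Theta$.

Let $\re\lam\ge-\Gamma$. The formula $2(\re\sqrt z)^2=|z|+\re z$ shows that $\re s_*\ge\max\{1,\re s\}$. Hence
\[
|\mathcal D_*(\lam)|\ge\frac{\sinh^2(\frac12\re s_*)}{|\lam+\nu|}\ge\frac{e^{\re s}}{12\nu(1+|\lam|)} .
\]
Cut off $\mE_*$ smoothly near $y=0$ and $y=\frac12$, in layers of width $1/\Theta$, and extend it evenly. This gives $\mE$ with $\|\mE\|_{C^\ell}\le\Theta$ and $\|\mE-\mE_*\|_{L^1(0,1/2)}\le1/(48\nu)$. By \eqref{S}, $|S|^2\le2e^{\re s}/(1+|\lam|)$ on $[0,\frac12]$. So $|\mathcal D-\mathcal D_*|$ is at most half of the lower bound for $|\mathcal D_*|$.
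\end{proof}

The function $\mathcal D$ is the characteristic function of the following system. It will govern the moments of the even part $p$ and of the rescaled odd part $q$ of the solution.

\begin{lemma}\label{macro}
Let $\re\lam\ge-\Gamma$, and let $\rho_p,j_p,\rho_q,j_q\in H^1(0,\frac12)$ satisfy
\begin{equation}\label{sys}
\begin{gathered}
j_p'+\lam\rho_p=r_1,\qquad \rho_p'+j_p+\mE\rho_q=r_2,\\
j_q'+\lam\rho_q=r_3,\qquad \rho_q'+j_q=r_4,\\
j_p(0)=\rho_q(0)=0,\qquad \rho_p(\tfrac12)+\rho_q(\tfrac12)=0,\qquad \int_0^{1/2}\rho_p\,dy=r_0 .
\end{gathered}
\end{equation}
Then $\|\rho_p\|+\|\rho_q\|\le\Theta(1+|\lam|)^2R$, where $R=|r_0|+\sum_{i=1}^4\|r_i\|$.
\end{lemma}

\begin{proof}
The Dirichlet Green function of $\lam-\pt_y^2$ on the half-line is
\[
\mG(y,z)=S(\min\{y,z\})\,e^{-s\max\{y,z\}} .
\]
By \eqref{S}, this function and its first derivatives are bounded by one on $[0,\frac12]^2$. Since $\lam\rho_q-\rho_q''=r_3-r_4'$ and $\rho_q(0)=0$, there is $\beta\in\mathbb C$ with
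\[
\rho_q=\beta S+w,\qquad w=\int_0^{1/2}(\mG r_3+\pt_z\mG\,r_4)\,dz,\qquad \|w\|_{L^\infty}\le R .
\]
Let $\zeta(y)=\int_0^y\rho_p$ and $r=r_2-\int_0^yr_1$. The first line of \eqref{sys} and the side conditions give
\[
\zeta''-\lam\zeta=r-\mE\rho_q,\qquad \zeta(0)=0,\quad\zeta(\tfrac12)=r_0,\quad\zeta'(\tfrac12)=-\rho_q(\tfrac12).
\]
Multiplying by $S$ and integrating, we obtain
\[
\beta\,\mathcal D(\lam)=-w(\tfrac12)S(\tfrac12)-r_0S'(\tfrac12)-\int_0^{1/2}(r-\mE w)S\,dy .
\]
The right side is at most $\Theta e^{\re s/2}R$ in modulus. Lemma \ref{field} gives $|\beta|e^{\re s/2}\le\Theta(1+|\lam|)R$, and hence $\|\rho_q\|_{L^\infty}\le\Theta(1+|\lam|)R$.

Next, $\zeta=\alpha S+\zeta_1$, where $\zeta_1=\int\mG(\mE\rho_q-r)\,dz$ satisfies $\|\zeta_1\|_{C^1}\le\Theta(1+|\lam|)R$. Since $S'+sS=e^{sy}$,
\[
|\alpha|e^{\re s/2}=\big|(\zeta-\zeta_1)'(\tfrac12)+s(\zeta-\zeta_1)(\tfrac12)\big|\le\Theta(1+|\lam|)^2R .
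\]
This bounds $\rho_p=\alpha S'+\zeta_1'$.
\end{proof}

\subsection{Estimates on the controlled system.}\label{secest}
Let $k\ge1$, $K=K_k$ and $E(x)=k^{-1}\mE(x-\frac12)$. We write $\mE$ also for $\mE(x-\frac12)$, and introduce
\[
p=P_+h,\qquad q=k^{-1}P_-h,\qquad g=Jh:=2xp+q .
\]
The inverse map is given by $p=P_+g$, $q=P_-g-(2x-1)P_+g$ and $h=p+kq$. Thus $J$ is an automorphism of $Y$ that preserves the mass, and
\begin{equation}\label{J}
\|J\|\le C,\qquad\|J^{-1}\|\le Ck\qquad\text{both for }\|\cdot\|\text{ and for }\|\cdot\|_V .
\end{equation}

Write $[u](v)=u(0,v)-u(1,v)$. For $K_k$, condition \eqref{bc} says that $[h](v)=2kp(0,-|v|)$ for almost all $v$. The function $[p](v)=p(0,v)-p(0,-v)$ is odd in $v$, and $[q]$ is even. So \eqref{bc} is equivalent to
\begin{equation}\label{jump}
[p]=0,\qquad [q]=2p(1,\cdot).
\end{equation}
Since $[g]=[q]-2p(1,\cdot)$, this is in turn equivalent to $[g]=0$. Hence $J$ maps the elements of $Y$ satisfying \eqref{bc} onto $Y_\per=\{g\in Y:[g]=0\}$.

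The reflection $\mP$ commutes with $A_0$ and $\mE$, and anticommutes with $\an$ and $\an^*$. Equation \eqref{micro} therefore becomes
\begin{equation}\label{pq}
\pt_tp=A_0p-\frac1\e\mE\an^*q,\qquad \pt_tq=A_0q-\frac1{k^2\e}\mE\an^*p .
\end{equation}
Using $A_0(2xp)=2xA_0p-2\e^{-1}(\an+\an^*)p$, we find for $\tilde A=JA_EJ^{-1}$ that
\[
\tilde Ag=A_0g+\frac1\e\big(\an^*Bg+2\an P_+g\big),\qquad Bg=2p-\mE\,(2xq+k^{-2}p).
\]
Here $B=b_+(x)P_++b_-(x)P_-$, with smooth periodic coefficients satisfying $\|b_\pm\|_{C^2}\le\Theta$ uniformly in $k\ge1$. By \eqref{green} and Young's inequality,
\begin{equation}\label{energy}
\re\la\tilde Ag,g\ra\le-\frac1{2\e^2}\|\an g\|^2+\Theta\|g\|^2,\qquad g\in Y_\per .
\end{equation}
For large real $\lam$ and $G\in L^2$, we solve $(\lam-\tilde A)g=G$ by Galerkin's method. The Lax--Milgram lemma applies on the trigonometric polynomials in $x$ of a given degree with values in $H_\omega$. By \eqref{energy} the approximations are bounded in $\mH$, and a weak limit is a solution in $Y_\per$. By the Lumer--Phillips theorem, $\tilde A$ with domain $\{g\in Y_\per:\tilde Ag\in L^2\}=JD(A)$ generates a semigroup on $L^2$. Hence so does $A$. Both semigroups preserve the mass.

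\begin{lemma}\label{res}
There is $\Theta_1\le\Theta$ such that the following holds for $\e\le1/\Theta_1$ and $k\ge\Theta_1$. If $\re\lam\ge-\Gamma$, if $g\in Y_\per$ has zero mass, and if
\[
(\lam-\tilde A)g=G:=G_0+\e^{-1}\an^*G_1\qquad\text{with }G_0,G_1\in L^2(\Omega),
\]
then $\|g\|\le\Theta(\|G_0\|+\|G_1\|)$.
\end{lemma}

\begin{proof}
Put $\eta=\|G_0\|+\|G_1\|$ and $Z=\|g\|+\eta$. From \eqref{energy} we get
\begin{equation}\label{small}
\|\an g\|+\|\an p\|+\|\an q\|\le\e\,\Theta Z .
\end{equation}

\emph{Large $|\lam|$.} Write $(\lam-A_0)g=F_0+\e^{-1}\an^*F_1$, with $F_0=G_0+2\e^{-1}\an p$ and $F_1=G_1+Bg$. Both have norm at most $\Theta Z$. By \eqref{mom}, \eqref{poinc} and \eqref{small}, the three functions
\[
\lam\s_g+j_g',\qquad (1+\e^2\lam)j_g+\rho_g',\qquad j_g
\]
have norm at most $\Theta Z$. Let $|\lam|\ge1$ and $\Xi=|\lam|^{1/2}+\e|\lam|$, and expand in Fourier series; note that $j_g$ and $\rho_g$ are periodic. The part of $\s_g$ with frequencies $|\xi|\le\Xi$ has norm at most $\Theta Z(1+\Xi)/|\lam|$. The part of $\rho_g$ with $|\xi|>\Xi$ has norm at most $\Theta Z(1+\e^2|\lam|)/\Xi$. Using \eqref{poinc} and \eqref{small} again, we conclude that
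\[
\|g\|\le\Theta\big(\e+|\lam|^{-1/2}\big)Z .
\]
Hence there is $\Lambda\le\Theta$ such that $\|g\|\le\eta$ whenever $|\lam|\ge\Lambda$ and $\e\le1/\Lambda$.

\emph{The range $|\lam|\le\Lambda$.} By \eqref{pq},
\begin{align*}
(\lam-A_0)p+\e^{-1}\mE\an^*q&=P_+G,\\
(\lam-A_0)q+k^{-2}\e^{-1}\mE\an^*p&=P_-G-(2x-1)P_+G .
\end{align*}
Taking moments as in \eqref{mom}, we see that each of the functions
\begin{gather*}
\lam\s_p+j_p',\qquad (1+\e^2\lam)j_p+\rho_p'+\mE\s_q,\\
\lam\s_q+j_q',\qquad (1+\e^2\lam)j_q+\rho_q'+k^{-2}\mE\s_p
\end{gather*}
has norm at most $C\eta$. As functions of $y$, the moments $\s_p$ and $\rho_p$ are even, while $j_p$ and $\rho_q$ are odd. Thus $j_p=\rho_q=0$ at $y=0$, and the second moment of \eqref{jump} gives $\rho_p+\rho_q=0$ at $y=\frac12$. Also $\int_0^{1/2}\s_p\,dy=0$, since the mass vanishes.

Replace $\s_p,\s_q$ by $\rho_p,\rho_q$, and treat the terms with $\e^2\lam$ and $k^{-2}$ as errors. By \eqref{poinc}, \eqref{small} and $|\lam|\le\Theta$, system \eqref{sys} holds with
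\[
R\le C\eta+\Theta(\e+k^{-2})Z .
\]
Lemma \ref{macro}, together with \eqref{poinc} and \eqref{small}, now yields
\[
\|g\|\le C(\|\rho_p\|+\|\rho_q\|)+\e\,\Theta Z\le\Theta\eta+\Theta(\e+k^{-2})Z .
\]
None of the constants depends on $\e$ or $k$. For a sufficiently large $\Theta_1\ge\Lambda$ the last term is at most $Z/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take $k=\delta^{-1}\max\{\Theta_1,\|\mE\|_{C^\ell}\}$, so that $\|E\|_{C^\ell}\le\delta$, and let $\e\le1/\Theta_1$. Let $X$ be the subspace of zero mass in $L^2(\Omega)$ or in $H^1(\R/\mathbb Z;L^2(\R))$, the latter with the norm $\|\cdot\|_V$. We claim that in both cases, for some $0\le\omega_0\le\Theta$,
\begin{equation}\label{two}
\|e^{t\tilde A}\|_X\le e^{\omega_0t},\qquad \|(\lam-\tilde A)^{-1}\|_X\le\Theta\quad\text{for }\re\lam\ge-\Gamma .
\end{equation}
In $L^2$ the first bound follows from \eqref{energy}. The second follows from Lemma \ref{res}, because the half-plane is connected, meets the resolvent set, and by that lemma contains no boundary point of the spectrum.

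For the $V$-norm, note that $\pt_x$ does not commute with $\mP$. We use instead the Fourier multiplier $D_L$ with symbol $\min\{|\xi|,L\}$. It commutes with $A_0$, $\an$, $\an^*$ and $\mP$. As the symbol is $1$-Lipschitz,
\[
\|D_LB-BD_L\|\le\sum_\pm\sum_{n\in\mathbb Z}2\pi|n|\,|\hat b_\pm(n)|\le\Theta\qquad\text{uniformly in }L .
\]
If $(\lam-\tilde A)g=G\in X$, then $D_Lg\in Y_\per$ has zero mass, and
\[
(\lam-\tilde A)D_Lg=D_LG+\e^{-1}\an^*(D_LB-BD_L)g .
\]
Applying Lemma \ref{res} and letting $L\to\infty$ gives the second bound in \eqref{two}. Applying instead \eqref{energy} to $g$ and to $D_Lg$ gives $(\re\lam-\Theta)\|g\|_V\le\|G\|_V$. The first bound then follows from the Lumer--Phillips theorem.

It remains to run the Gearhart--Pr\"uss argument with explicit constants. Let $b=\omega_0+\Gamma$, $R(\lam)=(\lam-\tilde A)^{-1}$, and $g(t)=e^{t\tilde A}g_0$ with $g_0\in X$. We have $R(\lam)=(1+2bR(\lam))R(\lam+2b)$. On every vertical line in $\re\lam\ge-\Gamma$, Plancherel's theorem bounds $\frac1{2\pi}\int\|R(\lam+2b)g_0\|_X^2\,|d\lam|$ by $\|g_0\|_X^2/(2b)$. The Paley--Wiener theorem therefore gives
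\[
\int_0^\infty e^{2\Gamma t}\|g(t)\|_X^2\,dt\le\frac{(1+2b\Theta)^2}{2b}\|g_0\|_X^2 .
\]
For $g_0$ in the domain of the generator on $X$, the first bound in \eqref{two} gives
\[
\frac d{dt}\big(e^{2\Gamma t}\|g\|_X^2\big)\le2b\,e^{2\Gamma t}\|g\|_X^2 .
\]
Integrating, and using density, we obtain $\|g(t)\|_X\le\Theta e^{-\Gamma t}\|g_0\|_X$ for all $g_0\in X$. By \eqref{J}, the same estimate holds for $h=J^{-1}g$ with the constant $k\Theta\le\delta^{-1}e^{C\sqrt\Gamma}$.
\end{proof}

\section{Conclusion.}
Without electric field, periodic conditions give the best uniform decay rate, $4\pi^2$, among conservative feedback matrices and among families satisfying Assumption \ref{ass}. Under that assumption each fixed field has a finite bound of its own. These bounds are not uniform near the zero field. A weak field that breaks the reflection symmetry, combined with a constant conservative matrix, produces any prescribed rate for small Knudsen numbers. For conservative feedback and rates $\Gamma\ge40$, the necessary overshoot is inversely proportional to the size of the field and exponential in $\sqrt\Gamma$. We have not determined the largest rate that weak fields allow at a fixed Knudsen number.

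\end{document}
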